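# Dual Subgradient Methods With Randomly Stale Multipliers: A Tight Error Floor

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the constant step size dual subgradient method on separable convex problems with compact decision sets and a Lagrange multiplier. In each slot, every block independently reads an approximate multiplier with probability $p$ and otherwise keeps its previous decision. The theorem of Valls and Leith treats staleness as multiplier error, which costs order $\alpha G^2/p$ in the objective. We prove instead an error floor of order $\alpha(G^2+G\sigma+S/p+G\sqrt{G\sigma/p})$, with explicit finite-time bounds in expectation. Here $\alpha$ is the step size, $\alpha\sigma$ bounds the reading error, and $G$ and $S$ are the sum and the sum of squares of the blocks' constraint bounds. No smoothness is needed. Linear programmes with at most four coupling constraints attain this floor up to an absolute constant, if the number of blocks may grow with the horizon. With exact readings and $n$ blocks of equal size updated one at a time, random order has floor $O(\alpha G^2)$, while cyclic order can have floor $\alpha nG^2/5$.**

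***Index Terms*—dual subgradient methods, approximate multipliers, unsynchronised updates, primal averaging, lower bounds.**

## I. Introduction

In this paper we ask how much accuracy the dual subgradient method loses when its multipliers are both inexact and out of date. Valls and Leith [1, Theorem 1] showed that if the multiplier in use always lies within $\alpha\sigma$ of the true one, the running average of the primal points has objective error $O(\alpha G^2+\alpha G\sigma+1/(\alpha k))$ after $k$ steps. We call the part of such a bound that survives as $k\to\infty$ the *error floor*.

Their main application is to unsynchronised updates, where a multiplier that is $\tau$ slots old counts as an error of size $\alpha\tau G$. This is expensive in large systems. If one of $n$ blocks is updated per slot, some multiplier is always at least $n-1$ slots old, and the resulting bound is at least of order $\alpha nG^2$. If the block is drawn at random, as in [1, Example 1], the ages have no uniform bound at all.

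We extend the theorem to multipliers that are refreshed at memoryless random times, and determine the worst-case floor for equal refresh rates up to an absolute constant (Theorems 1 and 2). The theorem of [1] corresponds to one block refreshed in every slot. For $n$ blocks of equal size, updated one at a time in uniformly random order, the floor falls from order $\alpha(nG^2+G\sigma)$ to order

$$\alpha\big(G^2+G\sigma+G\sqrt{nG\sigma}\big).$$

With exact readings the factor $n$ disappears, without any change to the algorithm. The gain requires randomness and several blocks: we show that it fails for cyclic order and for a single block.

### A. Related Work

Finite-time bounds for primal averages with exact multipliers are due to Nedić and Ozdaglar [2]. Neely [3] showed that the existence of a Lagrange multiplier can replace the Slater condition, and our Lemma 1 is a version of these arguments. Outdated subgradients are analysed in [4], [5] and, with unbounded delays, in [6]. The constant step size bounds that we know for nonsmooth problems grow linearly with the maximum or mean delay, or with the number of workers [7]. The closest result to ours is [1].

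With one random block per slot, the dual iteration is a projected form of the stochastic average gradient method, whose analyses in [8], [9] assume smoothness. Our dual function is in general nonsmooth. Other algorithms are known to save a factor $n$ through randomisation, including the randomised incremental subgradient method [10] and the two-stage method of Dubois-Taine *et al.* [11]. We do not claim a better oracle complexity than theirs. They use unbiased subgradient estimates, whereas the update in [1] is driven, as a queue would be, by all the stale decisions currently in force. To our knowledge, neither a floor independent of $n$ nor the square-root term was known for this update on nonsmooth problems.

Our proofs draw on several earlier ideas. Mitliagkas *et al.* [12] observed that geometric staleness acts in expectation as momentum. Nesterov and Shikhman [13] showed that momentum-like averaging is compatible with optimal nonsmooth rates. Summing subgradient inequalities between current and lagged points is the idea behind Zames–Falb multipliers [14], [15]. Roots-of-unity cycles were used by Goujaud, Taylor and Dieuleveut [16] to obtain lower bounds for the heavy-ball method.

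### B. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for element-wise inequality and $[x]^+$ for the element-wise positive part. The decision of block $j$ in slot $k$ is $z_k^{(j)}$. The imaginary unit is $\mathrm i$.

## II. Preliminaries

### A. Problem Setup

Let $P$ be the problem

$$\begin{aligned}\underset{z\in C}{\text{minimise}}\quad& f(z):=\sum_{j=1}^n f_j(z^{(j)})\\ \text{subject to}\quad& g(z):=\sum_{j=1}^n g_j(z^{(j)})\preceq 0,\end{aligned}$$

where $C=C_1\times\dots\times C_n$ and each $C_j$ is a non-empty compact convex subset of a Euclidean space. The function $f_j$ and the $m$ components of $g_j$ are convex and continuous. Taking $n=1$ gives a problem with no separable structure. We assume that $P$ is feasible and denote its optimal value by $f^\star$. Fix $G_j>0$ with $\|g_j\|\le G_j$ on $C_j$, and put

$$G:=\sum_j G_j,\qquad S:=\sum_j G_j^2 .$$

Thus $S\le G^2$, and $S=G^2/n$ for blocks of equal size $G_j=G/n$.

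### B. Lagrangian & Dual Function

For $\lambda\succeq0$ let $L_j(w,\lambda):=f_j(w)+\lambda^Tg_j(w)$ and $q_j(\lambda):=\min_{w\in C_j}L_j(w,\lambda)$. The Lagrangian is $L=\sum_jL_j$, and the dual function $q=\sum_jq_j$ satisfies $q\le f^\star$.

**Assumption 1** (Lagrange multiplier). *There is $\lambda^\star\succeq0$ with $q(\lambda^\star)=f^\star$.*

This holds under the Slater condition used in [1]. We measure the quality of a block's decision by

$$b_j(w,\lambda):=L_j(w,\lambda)-q_j(\lambda)\ge0,$$

which is $2G_j$-Lipschitz in $\lambda$.

### C. Subgradient Method & Primal Averages

Given $\alpha>0$, $\lambda_1\succeq0$ and points $z_k\in C$, the dual update and running average are

$$\lambda_{k+1}=[\lambda_k+\alpha g(z_k)]^+,\qquad z_k^\diamond:=\frac1k\sum_{t=1}^kz_t. \tag{1}$$

Throughout, $R>0$ is an upper bound on $\|\lambda_1\|+\|\lambda^\star\|$. All proofs not given in the text are in the appendix.

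**Lemma 1.** *Let Assumption 1 hold, let $z_1,z_2,\ldots\in C$ be arbitrary in (1), and set*

$$E_k:=\frac{\alpha G^2}2+\frac1k\sum_{t=1}^k[L(z_t,\lambda_t)-f^\star]^+ .$$

*Then*

$$|f(z_k^\diamond)-f^\star|\le E_k+\frac{3R^2}{\alpha k},\qquad \|[g(z_k^\diamond)]^+\|\le\frac{2R}{\alpha k}+\sqrt{\frac{2E_k}{\alpha k}}.$$

A uniform bound on the multiplier error controls each summand of $E_k$ separately. Our improvement comes from bounding their sum.

## III. Subgradient Method With Randomly Stale Multipliers

In slot $k$, block $j$ is offered a *reading* $\mu_k^{(j)}\succeq0$ and a corresponding candidate decision, with

$$\|\mu_k^{(j)}-\lambda_k\|\le\alpha\sigma,\qquad \hat z_k^{(j)}\in\arg\min_{w\in C_j}L_j(w,\mu_k^{(j)}). \tag{2}$$

Only the blocks in a random set $A_k$ wake up and use their readings. Starting from any $z_0\in C$,

$$z_k^{(j)}=\begin{cases}\hat z_k^{(j)}&j\in A_k,\\ z_{k-1}^{(j)}&j\notin A_k.\end{cases} \tag{3}$$

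Candidates of sleeping blocks need not be computed. Let $\mathcal F_k$ be the history up to and including the readings and candidates of slot $k$, but excluding $A_k$. Reading errors and ties may be chosen adversarially from the past.

**Assumption 2** (Memoryless wake-ups). *There are constants $p_j\in(0,1]$ such that, for all $k$, all $j$ and all $j'\ne j$,*

$$\Pr(j\in A_k\mid\mathcal F_k)=p_j,\qquad \Pr(j,j'\in A_k\mid\mathcal F_k)\le p_jp_{j'}.$$

This covers independent wake-ups and one uniformly random block per slot. We write $p:=\min_jp_j$ and $\kappa:=\max_jp_j/p$, so $\kappa=1$ for equal rates.

Let $u_k:=g(z_k)$, and let $d_k:=(\lambda_{k+1}-\lambda_k)/\alpha$ be the velocity of the multiplier. Note that $\|d_k\|\le G$. The velocity can change abruptly when a multiplier reaches zero. The next lemma controls its size over a window of $h$ slots despite these changes.

**Lemma 2.** *In (1), for all integers $t,h\ge1$,*

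$$\|d_{t+h}\|^2\le\|d_t\|^2+2d_t^T(u_{t+h}-u_t)+2T_t^2,\qquad T_t:=\sum_{i=t+1}^{t+h}\|u_i-u_{i-1}\|.$$

The cost of staleness at the start of slot $k$ is

$$B_k:=\sum_jB_k^{(j)},\qquad B_k^{(j)}:=b_j(z_{k-1}^{(j)},\lambda_k).$$

In particular, $B_1=0$ if $z_0$ minimises $L(\cdot,\lambda_1)$. The following lemma is the key estimate.

**Lemma 3** (Cost of Staleness). *Consider updates (1)–(3) under Assumption 2. For every integer $h$ with $1\le h\le1/p$ and every $k\ge1$,*

$$\sum_{t=1}^k\mathbb EB_t\le\kappa^2\big(\alpha k\,\Psi(h)+\Theta\big),$$

*where*

$$\Psi(h):=(12h-4)G^2+4G\sigma+\frac{4G\sigma}{ph}+\frac{8S}p,\qquad \Theta:=\frac{2B_1+4\alpha G\sigma}p+\frac{25\alpha G^2}{p^2}.$$

The window $h$ appears only in the analysis. Optimising it leads to the quantity

$$\Phi:=G^2+G\sigma+\frac Sp+G\sqrt{\frac{G\sigma}p} \tag{4}$$

and to our main result.

**Theorem 1.** *Consider problem $P$ and updates (1)–(3) under Assumptions 1 and 2. Let*

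$$\varepsilon_k:=\alpha\Big(\frac{G^2}2+2G\sigma\Big)+(1-p)\kappa^2\Big(16\alpha\Phi+\frac\Theta k\Big).$$

*Then for every $\alpha>0$ and $k\ge1$,*

$$\mathbb E|f(z_k^\diamond)-f^\star|\le\varepsilon_k+\frac{3R^2}{\alpha k}, \tag{5}$$

$$\mathbb E\|[g(z_k^\diamond)]^+\|\le\frac{2R}{\alpha k}+\sqrt{\frac{2\varepsilon_k}{\alpha k}}. \tag{6}$$

*Moreover, with probability one, $[g(z_k^\diamond)]^+\to0$ and*

$$\limsup_{k\to\infty}|f(z_k^\diamond)-f^\star|\le\lim_{k\to\infty}\varepsilon_k\le18\kappa^2\alpha\Phi .$$

*Proof:* See Appendix D. ■

For $n=p=1$ the updates are those of [1, Theorem 1], with $G=\sqrt m\,\bar g$ and $\sigma=\sqrt m\,\sigma_0$ in the notation there. In this case $L(z_t,\lambda_t)\le q(\mu_t^{(1)})+\alpha G\sigma\le f^\star+\alpha G\sigma$. The bounds therefore hold on every sample path with $2G\sigma$ replaced by $G\sigma$, giving the floor $\alpha m(\bar g^2/2+\sigma_0\bar g)$.

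For $p<1$, the bound of [1] would be of order $\alpha(G^2/p+G\sigma)$ even if the mean age could replace the maximum age. We always have $\Phi\le\frac52(G^2/p+G\sigma)$. For exact readings and blocks of equal size, $\Phi$ is smaller by a factor of order $\min\{n,1/p\}$.

For equal rates, none of the four terms in (4) can be improved.

**Theorem 2** (Tightness). *There is an absolute constant $c>0$ with the following property. Let $\alpha,G>0$, $\sigma\ge0$, $p\in(0,1]$ and $S\in(0,G^2]$. There is a family $\mathcal I$ of linear instances of $P$, each with an initial condition and a rule for choosing readings and minimisers in (2), such that:*

- *$m\le4$, $\sum_jG_j\le G$ and $\sum_jG_j^2\le S$;*
- *the blocks wake independently with probability $p$;*
- *$R$ and $B_1$ are the same for all instances;*

*and*

$$\liminf_{k\to\infty}\ \sup_{\mathcal I}\ \big(\mathbb Ef(z_k^\diamond)-f^\star\big)\ge c\,\alpha\Phi .$$

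*Proof:* See Appendix G. ■

The supremum allows the number of blocks to grow with $k$. Bound (5) is uniform over $\mathcal I$, so the corresponding upper limit is at most $18\alpha\Phi$.

## IV. Random Versus Cyclic Updates

We now specialise to blocks of equal size, with one block updated in each slot.

**Corollary 1** (Random Order). *Let Assumption 1 hold and $G_j=G/n$. Suppose $A_k$ is a single block drawn uniformly and independently of $\mathcal F_k$. Then Theorem 1 holds with $p=1/n$, $\kappa=1$ and $\Phi=2G^2+G\sigma+G\sqrt{nG\sigma}$. If also $\sigma=0$, $B_1=0$ and $\alpha=R/(G\sqrt{k+n^2})$, then*

$$\mathbb E|f(z_k^\diamond)-f^\star|\le36GR\Big(\frac1{\sqrt k}+\frac nk\Big),\qquad \mathbb E\|[g(z_k^\diamond)]^+\|\le11G\Big(\frac1{\sqrt k}+\frac nk\Big).$$

*Proof:* Here $S/p=G^2$. When $\sigma=B_1=0$ we have $\varepsilon_k\le33\alpha G^2(k+n^2)/k$. Substitute this in (5) and (6), and use $\sqrt{k+n^2}\le\sqrt k+n$. ■

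For fixed $G$ and $R$, accuracy $\epsilon$ thus takes $O(\epsilon^{-2}+n\epsilon^{-1})$ block minimisations. Delay-based bounds give $O(n\epsilon^{-2})$, as does the standard bound for the synchronous method.

Cyclic order has the smallest possible maximum age. Nevertheless, it can suffer the full delay penalty.

**Proposition 1** (Cyclic Order). *For all $\alpha,G>0$ and $n\ge2$ there is a linear instance of $P$ with $m=2$ and $G_j=G/n$, and an initial condition, for which cyclic updates with exact readings satisfy*

$$\lim_{k\to\infty}f(z_k^\diamond)-f^\star=\alpha nG^2/5 .$$

*Proof:* See Appendix F. ■

No argument that uses only an upper bound on the maximum or mean age can therefore give Corollary 1.

## V. Unsynchronised Max-Weight

In max-weight scheduling the readings are scaled queue occupancies. Let $Q_{k+1}=[Q_k+a_k]^+$, where $a_k$ is the net packet arrival vector, and let $\lambda_1=\alpha Q_1$. As in [1, Section V], suppose that the packets track the fluid decisions:

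$$\Big\|\sum_{t=1}^k\big(a_t-g(z_t)\big)\Big\|_\infty\le\frac{\sigma_0}2\quad\text{for all }k.$$

The queue continuity property used there gives $\|\alpha Q_k-\lambda_k\|_\infty\le\alpha\sigma_0$. Hence $\mu_k^{(j)}=\alpha Q_k$ satisfies (2) with $\sigma=\sqrt m\,\sigma_0$.

In the setting of Corollary 1 with $\sigma=O(G)$, the floor is then $O(\alpha G^2\sqrt n)$, compared with order $\alpha G^2n$ from delay-based bounds. The same floor can be guaranteed with a step size larger by a factor of order $\sqrt n$. The backlog $\lambda/\alpha$ needed to represent a multiplier $\lambda$ shrinks by the same factor.

## VI. Conclusions

We have extended the approximate multiplier theorem of [1] to separable problems with memoryless random refreshes. For equal refresh rates the worst-case error floor has exact order $\alpha\Phi$, in the sense of Theorem 2. Staleness enters through the fluctuation term $S/p$ and through a square-root interaction with the reading error. We have not determined the sharp dependence on unequal rates or the best transient terms, and we leave open whether the square-root term is needed when $m\le3$.

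## Appendix

### A. Proof of Lemma 1

For $\lambda\succeq0$, non-expansiveness of the projection gives

$$\|\lambda_{t+1}-\lambda\|^2\le\|\lambda_t-\lambda\|^2+2\alpha\big(L(z_t,\lambda_t)-L(z_t,\lambda)\big)+\alpha^2G^2 .$$

Summing and using convexity of $L(\cdot,\lambda)$,

$$L(z_k^\diamond,\lambda)-f^\star+\frac{\|\lambda_{k+1}-\lambda\|^2}{2\alpha k}\le\frac{\|\lambda_1-\lambda\|^2}{2\alpha k}+E_k .$$

Taking $\lambda=0$ gives the upper bound on $f(z_k^\diamond)-f^\star$. Taking $\lambda=\lambda^\star$ and using $L(\cdot,\lambda^\star)\ge f^\star$ gives $\|\lambda_{k+1}-\lambda^\star\|\le R+\sqrt{2\alpha kE_k}$. By (1) and convexity, $g(z_k^\diamond)\preceq(\lambda_{k+1}-\lambda_1)/(\alpha k)$, which yields the constraint bound. Finally,

$$f^\star-f(z_k^\diamond)\le R\|[g(z_k^\diamond)]^+\|\le\frac{2R^2}{\alpha k}+E_k+\frac{R^2}{2\alpha k}.\qquad■$$

### B. Proof of Lemma 2

Fix one coordinate and omit it from the notation. Since $[\cdot]^+$ is non-decreasing and 1-Lipschitz, the identity

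$$\alpha d_{i+1}=[\lambda_{i+1}+\alpha u_{i+1}]^+-[\lambda_i+\alpha u_i]^+$$

shows that $d_{i+1}$ lies between $0$ and $d_i+u_{i+1}-u_i$. Let $\tau=\sum_{i=t+1}^{t+h}|u_i-u_{i-1}|$. We claim that this property implies

$$d_{t+h}^2\le(d_t+u_{t+h}-u_t)^2+\tau^2. \tag{7}$$

The property is unchanged when $d$ and $u$ are both negated, so we may assume $d_{t+h}>0$. Whenever $d_{i+1}>0$ we have $d_{i+1}\le d_i+u_{i+1}-u_i$. If $d_{t+1},\dots,d_{t+h}$ are all positive, then $0<d_{t+h}\le d_t+u_{t+h}-u_t$. Otherwise let $s$ be the last of these indices with $d_s\le0$. Then $0<d_{t+h}\le u_{t+h}-u_s\le\tau$. This proves (7).

Now sum (7) over the coordinates. The vector of the values $\tau$ has norm at most $T_t$ by the triangle inequality, and $\|u_{t+h}-u_t\|\le T_t$. Expanding the square completes the proof. ■

### C. Proof of Lemma 3

For $i>h$ put $\Xi_i:=(u_i-u_{i-1})^T(\lambda_i-\lambda_{i-h})$. We bound $\sum_{i=h+1}^{k+h}\mathbb E\Xi_i$ from both sides.

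*Lower bound.* We have $\|u_i-u_{i-1}\|\le V_i:=2\sum_{j\in A_i}G_j$. By Assumption 2,

$$\mathbb E[V_i\mid\mathcal F_i]\le2\kappa pG,\qquad \mathbb E[V_i^2\mid\mathcal F_i]\le4\kappa pS+4\kappa^2p^2G^2 .$$

Expanding $(V_{t+1}+\dots+V_{t+h})^2$ and conditioning successively gives

$$\mathbb E[T_t^2\mid\mathcal F_{t+1}]\le4\kappa^2(phS+p^2h^2G^2).$$

Sum Lemma 2 over $t=1,\dots,k+h-1$ and use $\|d_t\|\le G$:

$$\sum_{t=1}^{k+h-1}\sum_{i=t+1}^{t+h}\alpha d_t^T(u_i-u_{i-1})\ge-\frac{\alpha hG^2}2-\alpha\sum_{t=1}^{k+h-1}T_t^2 .$$

The $kh$ terms on the left with $h<i\le k+h$ add up to $\sum_{i=h+1}^{k+h}\Xi_i$. Each of the other $h(h-1)$ terms has expectation at most $2\alpha\kappa pG^2$. Hence

$$\sum_{i=h+1}^{k+h}\mathbb E\Xi_i\ge-\alpha\kappa^2\Big(\frac{hG^2}2+2ph^2G^2+4(k+h)(phS+p^2h^2G^2)\Big). \tag{8}$$

*Upper bound.* Since $b_j(\hat z_s^{(j)},\mu_s^{(j)})=0$, the Lipschitz property gives, for all slots $s$ and $t$,

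$$b_j(\hat z_s^{(j)},\lambda_t)\le2\alpha G_j(\sigma+|t-s|G). \tag{9}$$

We also have the identity

$$(g_j(w)-g_j(w'))^T(\lambda-\lambda')=b_j(w,\lambda)-b_j(w,\lambda')-b_j(w',\lambda)+b_j(w',\lambda').$$

Apply it with $w=\hat z_i^{(j)}$, $w'=z_{i-1}^{(j)}$, $\lambda=\lambda_i$ and $\lambda'=\lambda_{i-h}$, all of which are $\mathcal F_i$-measurable. By (9) and $b_j\ge0$,

$$\mathbb E[\Xi_i\mid\mathcal F_i]\le\sum_jp_j\Big(2\alpha\sigma G_j-B_i^{(j)}+b_j(z_{i-1}^{(j)},\lambda_{i-h})\Big). \tag{10}$$

Let $\pi_j:=1-(1-p_j)^h$ and $H:=\sigma+(h-1)G$. Given $\mathcal F_{i-h}$, block $j$ sleeps through slots $i-h,\dots,i-1$ with probability $1-\pi_j$. On that event the last term in (10) equals $B_{i-h}^{(j)}$. Otherwise it is at most $2\alpha G_jH$ by (9). Thus

$$\mathbb E[b_j(z_{i-1}^{(j)},\lambda_{i-h})\mid\mathcal F_{i-h}]\le(1-\pi_j)B_{i-h}^{(j)}+2\alpha\pi_jG_jH. \tag{11}$$

For $t\le h$ we have $B_t^{(j)}\le B_1^{(j)}+2\alpha G_jH$. This follows from (9) if the block has already woken, and from the Lipschitz property if it has not. Consequently,

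$$\sum_{i=h+1}^{k+h}\big(B_{i-h}^{(j)}-B_i^{(j)}\big)\le\sum_{t=1}^hB_t^{(j)}\le h\big(B_1^{(j)}+2\alpha G_jH\big).$$

Also $p\le p_j\le\kappa p$, and $ph\le1$ implies $ph/2\le\pi_j\le\kappa ph$. Summing (10) and (11) therefore gives

$$\sum_{i=h+1}^{k+h}\mathbb E\Xi_i\le-\frac{p^2h}2\sum_{t=1}^k\mathbb EB_t+\kappa^2\Big(2\alpha kpG(\sigma+phH)+ph(B_1+2\alpha GH)\Big). \tag{12}$$

*Conclusion.* Compare (8) with (12) and divide by $\kappa^2p^2h/2$. In the resulting bound on $\kappa^{-2}\sum_{t\le k}\mathbb EB_t$, the coefficient of $\alpha k$ is

$$\frac{4G\sigma}{ph}+4GH+\frac{8S}p+8hG^2=\Psi(h).$$

The remaining terms are

$$\frac{2B_1+4\alpha GH}p+\alpha\Big(\frac{G^2}{p^2}+\frac{4hG^2}p+\frac{8hS}p+8h^2G^2\Big).$$

They total at most $\Theta$, because $h\le1/p$ and $S\le G^2$. ■

### D. Proof of Theorem 1

Let $x=\sqrt{\sigma/(pG)}$ and $h=\min\{\lfloor x\rfloor+1,\lfloor1/p\rfloor\}$. Then $(12h-4)G^2\le8G^2+12G^2x$. Either $h\ge x$ or $ph\ge1/2$, so $4G\sigma/(ph)\le4G^2x+8G\sigma$. Therefore

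$$\Psi(h)\le8G^2+12G\sigma+8S/p+16G^2x\le16\Phi .$$

Put $D_t:=\sum_jb_j(z_t^{(j)},\lambda_t)$. Weak duality gives $[L(z_t,\lambda_t)-f^\star]^+\le D_t$. By (3) and (9),

$$\mathbb E[D_t\mid\mathcal F_t]\le(1-p)B_t+2\alpha G\sigma .$$

Lemma 3 now gives $\mathbb EE_k\le\varepsilon_k$. Bounds (5) and (6) follow from Lemma 1 and Jensen's inequality.

For the almost sure claim, let $W_i$ be any one of the sequences $\Xi_i$, $T_{i-1}^2$, $b_j(z_{i+h-1}^{(j)},\lambda_i)$ and $D_i$. Each $W_i$ is $\mathcal F_{i+h}$-measurable. The first two sequences are bounded. By (9) and the Lipschitz property, the last two are bounded by a fixed affine function of the ages of the decisions at slot $i$. These ages have geometric tails, so $\sup_i\mathbb EW_i^2<\infty$.

The strong law for martingale differences, applied along each residue class modulo $h$, gives

$$\sum_{h<i\le k}\big(W_i-\mathbb E[W_i\mid\mathcal F_i]\big)=o(k)\quad\text{almost surely}.$$

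Apart from $h(h-1)$ bounded terms, the proof of $\mathbb EE_k\le\varepsilon_k$ used expectations only to replace these $W_i$ by their conditional means. Hence (8), (12) and the summed bound on $D_t$ hold pathwise up to $o(k)$. It follows that $\limsup E_k\le\lim\varepsilon_k$ almost surely, and Lemma 1 completes the proof. ■

### E. Test Problems for the Lower Bounds

It suffices to take $\alpha=G=1$. The general case follows on multiplying $f$, $g$ and the multipliers by $\alpha G^2$, $G$ and $\alpha G$ respectively. This multiplies $\sigma$ by $G$ and $S$ by $G^2$.

Take unit vectors $s_l\in\mathbb R^m$ indexed modulo $N$, a number $\theta>0$ and a vector $\lambda^\circ$ with positive entries. Each block chooses a mixture of the following actions:

- an idle action, with cost and constraint value zero;
- for each $l$, an action with cost $(\theta+s_l^T\lambda^\circ)/n$ and constraint value $-s_l/n$.

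This is a linear programme with $G_j=1/n$. Idling is feasible and $q(\lambda^\circ)=0$, so $f^\star=0$ and $\lambda^\circ$ is a Lagrange multiplier. Action $t$ minimises the Lagrangian at $\lambda^\circ+y$ exactly when

$$s_t^Ty\ge\theta\quad\text{and}\quad s_t^Ty\ge s_l^Ty\ \text{ for all }l. \tag{13}$$

Write $\lambda_t=\lambda^\circ+x_t$. If, up to slot $k$, the idle action has no weight and the projection is inactive, then

$$f(z_k^\diamond)=\theta+(x_1-x_{k+1})^T\lambda^\circ/k. \tag{14}$$

Below we identify $\mathbb R^2$ with $\mathbb C$, and we choose $\lambda^\circ$ large enough that all multipliers and readings near the constructed orbits are positive.

### F. Proof of Proposition 1

Take $N=2n$, $\zeta=e^{\mathrm i\pi/n}$, $s_l=\zeta^l$ and $\theta=n/5$. Set

$$X=\frac2{n|1-\zeta|^2}\ge\frac{2n}{\pi^2}>\theta .$$

Block $t\bmod n$ wakes in slot $t$. Initially, block $t\bmod n$ holds action $t$ for $t=1-n,\dots,0$, and $x_1=X\zeta$.

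If $x_t=X\zeta^t$, then action $t$ is the unique minimiser by (13). Inductively, the blocks hold actions $t,\dots,t-n+1$, and

$$x_{t+1}=X\zeta^t-\frac1n\sum_{l=0}^{n-1}\zeta^{t-l}=X\zeta^t-\frac{2\zeta^t}{n(1-\bar\zeta)}=X\zeta^{t+1}.$$

The orbit is bounded, so (14) tends to $\theta=n/5$. ■

### G. Proof of Theorem 2

*Step 1: reduction to a periodic orbit.* In a test problem, consider the *script* in which every block that wakes in slot $t$ takes action $t$. Start each block from the mixture that gives weight $p(1-p)^l$ to action $-l$, summed over $l\ge0$. Under the script,

$$\mathbb Eg(z_t)=-\sum_{l\ge0}p(1-p)^ls_{t-l}.$$

Suppose that $\bar x_t$ is a periodic solution of $\bar x_{t+1}=\bar x_t+\mathbb Eg(z_t)$, and that for some $\eta>0$ the following holds.

(★) For every $t$ and every $x$ within $\eta$ of $\bar x_t$, some $y$ within $\sigma$ of $x$ satisfies (13).

Start at $x_1=\bar x_1$. While $\|x_t-\bar x_t\|\le\eta$, offer the reading $\lambda^\circ+y$ and select action $t$. If this condition ever fails, use exact readings from then on.

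Under the script the blocks are independent and identically distributed. For fixed $k$, the law of large numbers gives $\max_{t\le k+1}\|x_t-\bar x_t\|\to0$ in probability as $n\to\infty$. The method therefore follows the script up to slot $k$ with probability tending to one. Since $f$ is bounded uniformly in $n$, (14) gives

$$\lim_{n\to\infty}\mathbb Ef(z_k^\diamond)=\theta+(\bar x_1-\bar x_{k+1})^T\lambda^\circ/k .$$

The values $R$ and $B_1$ do not depend on $n$, and $\sum_jG_j^2=1/n$. The instances with $n\ge1/S$ thus form an admissible family whose lower limit is at least $\theta$.

A complex coordinate $e^{\mathrm i\omega t}$ of $s_t$, with $0<\omega\le\pi$, produces the coordinate $X(\omega)e^{\mathrm i\omega t}$ of $\bar x_t$, where

$$X(\omega)=\frac p{(1-e^{\mathrm i\omega})(1-(1-p)e^{-\mathrm i\omega})}=\frac p{(2-p)(1-\cos\omega)-\mathrm ip\sin\omega}.$$

Let $\beta(\omega):=\operatorname{Im}X/\operatorname{Re}X=\frac p{2-p}\cot\frac\omega2$. Using $\omega^2/5\le1-\cos\omega\le\omega^2/2$, we obtain

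$$0\le\beta\le\frac{2p}\omega,\qquad |X|\le\frac{5p}{\omega^2},\qquad \operatorname{Re}X\ge\frac p{2\omega^2}\ \text{ if }\beta\le1. \tag{15}$$

*Step 2: the terms $1+\sigma$.* Let $N$ be the largest integer with $\omega:=2\pi/N>2\sqrt p$. Then $N\ge3$ and $\omega<3\sqrt p$. Take $s_l=e^{\mathrm i\omega l}$, $X=X(\omega)$ and $\theta=\sigma+1/20$. By (15), $\beta<1$, $\operatorname{Re}X>1/18$ and $0\le\arg X\le\beta<\omega/2$.

Use $y=x+\sigma s_t$. At $x=\bar x_t$ we have $y=(X+\sigma)s_t$, which makes an angle less than $\omega/2$ with $s_t$, and $s_t^Ty>\theta$. Action $t$ is therefore the unique minimiser. By continuity and periodicity (★) holds, giving the lower bound $\sigma+1/20$.

*Step 3: the term $\sqrt{\sigma/p}$.* We may assume $256p\le\sigma\le1/p$, since otherwise $\sqrt{\sigma/p}\le16+\sigma$ and Step 2 suffices. Set

$$M=\lceil(p\sigma)^{-1/4}\rceil,\qquad N=\lfloor1/(pM)\rfloor,\qquad \omega=2\pi/N .$$

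Then $M\le2(p\sigma)^{-1/4}\le1/(2\sqrt p)$, so $2\pi pM\le\omega\le4\pi pM$ and $M\omega\le\pi$. Write $X=X(\omega)$ and $\beta=\beta(\omega)$. By (15), $\beta\le2/(5M)$. With $\zeta=e^{\mathrm i\omega}$ and $Y=-\mathrm i\operatorname{Im}X/M$, define in $\mathbb C^2$

$$s_t=\frac{(\zeta^t,\zeta^{Mt})}{\sqrt2},\qquad \bar x_t=\frac{(X\zeta^t,X(M\omega)\zeta^{Mt})}{\sqrt2},\qquad y_t=\frac{(X\zeta^t,Y\zeta^{Mt})}{\sqrt2}.$$

Take $\theta=s_t^Ty_t=\operatorname{Re}X/2$. If $\phi\in[-\pi,\pi]$ is congruent to $(t-l)\omega$ modulo $2\pi$, then

$$s_l^Ty_t=\theta\Big(\cos\phi-\beta\Big(\sin\phi-\frac{\sin M\phi}M\Big)\Big).$$

For $\phi\ge0$, both $\phi-\sin\phi$ and $\phi-M^{-1}\sin M\phi$ lie in $[0,M\phi^2/2]$. By symmetry, for all $|\phi|\le\pi$,

$$\beta\Big|\sin\phi-\frac{\sin M\phi}M\Big|\le\frac{\phi^2}5\le1-\cos\phi .$$

Thus $y_t$ satisfies (13). Moreover, by (15),

$$\|y_t-\bar x_t\|\le|Y|+|X(M\omega)|\le\frac{7p}{M^2\omega^2}\le\frac7{4\pi^2pM^4}<\frac\sigma5 .$$

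So (★) holds with $\eta=\sigma/2$, and the resulting lower bound is

$$\theta\ge\frac p{4\omega^2}\ge\frac1{64\pi^2pM^2}\ge\frac1{256\pi^2}\sqrt{\frac\sigma p}.$$

*Step 4: the term $S/p$.* If $p>1/4$ then $S/p\le4$ and Step 2 suffices. Otherwise take $n=m=1$ and $G_1=\sqrt S$, and rescale so that $G_1=1$. Let $\theta=1/(32p)$ and $\lambda^\circ=2\theta+1$.

The block mixes four actions $s\in\{\pm\frac12,\pm1\}$, with constraint value $-s$ and cost $\lambda^\circ s+\theta\mathbf 1_{\{|s|=1\}}$. The equal mixture of $\pm\frac12$ is feasible with cost $0=q(\lambda^\circ)$, so $f^\star=0$. Use any initial condition, exact readings and pure minimisers. An action with $|s|=1$ is then chosen whenever the block wakes with $|\lambda_t-\lambda^\circ|>2\theta$.

Between consecutive wake-ups the multiplier moves from $\lambda$ to $[\lambda-sT]^+$, where $T$ is geometric with parameter $p$ and independent of the past. At most $8\theta+1$ values of $T$ bring it within $2\theta$ of $\lambda^\circ$, and each has probability at most $p$. So the next action has $|s|=1$ with conditional probability at least $1-p(8\theta+1)\ge1/2$.

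Each action is held for a fresh geometric time. By the martingale strong law, the fraction $w_k$ of the first $k$ slots spent on actions with $|s|=1$ therefore satisfies $\liminf w_k\ge1/2$ almost surely. Since $f(z_k^\diamond)=\theta w_k-\lambda^\circ g(z_k^\diamond)$, Fatou's lemma and (6) give $\liminf\mathbb Ef(z_k^\diamond)\ge\theta/2$. Undoing the rescaling gives the lower bound $S/(64p)$.

Each term of $\Phi$ is at most an absolute constant times one of the lower bounds from Steps 2–4. Choosing the family with the largest bound proves the theorem. ■
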